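# Warm-Started QUIC Can Need $2^{\Omega(n^2)}$ Newton Steps under Every Fixed Inner Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the cost of one subproblem of DIIR-QUIC, the damped inexact reweighting algorithm of Yang, Wei and Yamashita for sparse inverse covariance estimation. For every $n\geq 2800$, we construct a positive definite $n\times n$ covariance matrix and a warm start with optimality gap at most $1$, from which the QUIC solver stays more than $10^{-3}$ above the optimal value for $2^{n^2/100}$ Newton steps. A single instance works for every fixed tolerance in their coordinate descent stopping rule and for every coordinate order. For exact Newton directions, the data can be chosen with polynomial bit length. On data of this size with initial gap at most $1$, we show that the worst-case number of exact steps to accuracy $10^{-3}$ is $2^{\Theta(n^2)}$. It drops to $O(n^2\log n)$ if indices are never removed from the free set.

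**Keywords—** Inverse covariance estimation, Proximal Newton method, Free set, Inexact termination, Iteration lower bound

## 1 Introduction

The zeros of a Gaussian precision matrix describe conditional independence, and penalized likelihood is a standard way to estimate them. With a concave penalty $\phi$, the estimator minimizes $f(X)+\rho\sum_{ij}\phi(|X_{ij}|)$, where $f(X)=\operatorname{tr}(SX)-\log\det X$ and $S\succeq0$. The DIIR-QUIC algorithm of Yang, Wei and Yamashita [1] reduces this problem to a sequence of weighted graphical lasso problems [2],

$$\min_{Z\succ0}\ Q(Z)=f(Z)+g(Z),\qquad g(Z)=\sum_{ij}\Lambda_{ij}|Z_{ij}|. \tag{$\mathcal P_{\rm sub}$}$$

Here $\Lambda_{ij}=\rho\phi'(|X_{ij}|+\mathcal E_{ij})>0$, where $X$ is the outer iterate and $\mathcal E$ is a perturbation. Each subproblem is passed to QUIC [3], which starts at $Z^0=X$ and stops once

$$\operatorname{dist}(0,\partial Q(Z^t))\leq\tilde\beta\,\|Z^0-Z^t\|_F,\qquad\tilde\beta\in(0,1]. \tag{1}$$

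QUIC is a proximal Newton method that updates only a *free set* of entries: those that are nonzero or violate the optimality condition. Hsieh et al. [3] proved its global convergence and local quadratic convergence for exact Newton directions. The authors of [1] treat directions computed by coordinate descent with a relative tolerance $\epsilon$. Their convergence result for the subproblem [1, Lemmas 3.3–3.4] assumes $\epsilon\kappa^2<1$, where $\kappa$ is the ratio of the eigenvalue bounds on the level set. Lauga [4] gives a related convergence analysis in a block coordinate framework. Without the free set, a proximal Newton method needs only $O(Q(Z^0)-Q^*+\log\log(1/\varepsilon))$ steps, whatever the conditioning [5]. It is natural to ask whether a well-chosen $\epsilon$ gives QUIC a comparable bound, perhaps with an extra factor polynomial in $n$.

Exponential examples are known for other methods that manage an active set. These include the simplex method [6], the lasso homotopy [7], Wolfe's method [8] and the Lawson–Hanson method [9]. The closest to our work are those of Friedmann [10] and Fearnley [11] for strategy and policy iteration, where many improving variables may enter at once. We borrow from them the idea of a binary counter whose high bits are held back by a delay line. Lower bounds for coordinate descent on general quadratics appear in [12]. To our knowledge, no superpolynomial lower bound has been published for QUIC with exact directions.

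The log-determinant setting raises two difficulties. First, the Hessian is a Kronecker product, so its entries cannot be prescribed independently. Placing a general quadratic in one row of $Z$ uses only $n$ of the roughly $n^2/2$ variables. Second, $f$ is close to a quadratic only in a small neighborhood, whereas we want the method to stall at a constant optimality gap.

We handle the first difficulty by winding a translation-invariant counter with $\Omega(n^2)$ bits through a product of two circulant matrices. We handle the second by letting this counter block a direction of constant descent. The results are as follows.

- QUIC can stall at a constant gap for $2^{n^2/100}$ steps with exact directions (Theorem 3.1). The same holds, on one instance, for all fixed tolerances (Theorem 3.4).
- The first outer iteration of DIIR-QUIC can take that long for every penalty allowed in [1], provided $\rho$ is large (Corollary 3.5).
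- For exact directions and data of polynomial bit length, the order $n^2$ of the exponent is optimal. A cumulative free set gives a polynomial bound (Corollary 3.7).

Thus the dependence on conditioning in the subproblem analysis of [1] cannot be traded for a polynomial dependence on $n$. The instances are severely ill-conditioned. They use a warm start, which [1, Algorithm 1] permits, and we make no claim about the diagonal initialization used in the experiments of [1].

### 1.1 Notation and preliminaries

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\oplus$ denotes a block diagonal sum, and $Q^*=\min Q$. For $Z\succ0$, we write $W=Z^{-1}$ and $\|D\|_Z^2=\operatorname{tr}(WDWD)$. Define

$$\triangle(D;Z)=\langle\nabla f(Z),D\rangle+g(Z+D)-g(Z),\qquad J(D;Z)=\triangle(D;Z)+\tfrac12\|D\|_Z^2 .$$

We call $S-W+WDW$ the *model gradient*. The parameters $\sigma\in(0,1/2)$ and $\pi\in(0,1)$ are fixed throughout, and arithmetic is exact.

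**Algorithm 1** (QUIC with tolerance $\epsilon\geq0$). Given $Z^0\succ0$, repeat for $t=0,1,\dots$

1. Form the free set $\mathcal F(Z^t)=\{(i,j)\mid Z^t_{ij}\neq0\text{ or }|\nabla_{ij}f(Z^t)|>\Lambda_{ij}\}$.
2. If $\epsilon=0$, let $D^t$ minimize $J(\cdot;Z^t)$ over symmetric matrices supported on $\mathcal F(Z^t)$. If $\epsilon>0$, run sweeps from $\Delta^{(0)}=0$. A sweep minimizes $J$ exactly along each free symmetric coordinate once, in any order, and the order may change between sweeps. Set $D^t=\Delta^{(s)}$ after the first sweep $s$ with
$$\|\Delta^{(s)}-\Delta^{(s-1)}\|_1\leq\epsilon\|\Delta^{(s)}\|_1. \tag{2}$$
3. Set $Z^{t+1}=Z^t+\beta_tD^t$, where $\beta_t\in\{1,\pi,\pi^2,\dots\}$ is largest such that $Z^{t+1}\succ0$ and
$$Q(Z^{t+1})\leq Q(Z^t)+\sigma\beta_t\triangle(D^t;Z^t). \tag{3}$$

This is the method of [1, §2.1], with $\rho$ included in the free-set threshold as in [3]. Replacing $(S,\Lambda,Z^0)$ by $(cS,c\Lambda,Z^0/c)$, with $c>0$, rescales the iterates and preserves all optimality gaps. Our lower bounds use uniform weights $\Lambda_{ij}=\lambda$, so it suffices to prove them for one value of $\lambda$.

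The next two lemmas are standard in nature; the first follows the analysis in [5]. Their proofs are in Appendix A.1.

**Lemma 1.1** (Exact steps). *Let $D\neq0$ minimize $J(\cdot;Z)$ on a symmetric index set containing $\mathcal F(Z)$, and let $\nu=\|D\|_Z$. Then $\triangle(D;Z)\leq-\nu^2$, and the accepted step size is at least $\pi/(1+\nu)$. If $\nu\leq1/2-\sigma$, the unit step is feasible and satisfies (3) strictly.*

**Lemma 1.2** (Sweeps). *Let $Z$ range over a compact set $\mathcal K$ of positive definite matrices.*

*(i) For $s\geq1$, the matrix $\Delta^{(s)}$ minimizes $J(\cdot;Z)+\langle E,\cdot\rangle$ on $\mathcal F(Z)$ for some $E$ with $\|E\|_\infty\leq\|W\|_\infty^2\|\Delta^{(s)}-\Delta^{(s-1)}\|_1$.*

*(ii) For each $\epsilon>0$, there is $s_0=s_0(\mathcal K,\epsilon)$ such that (2) holds for all $s\geq s_0$.*

**Definition 1.3** (Strict step). An exact step from $Z$ with direction $D$ is *strict* if:

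- (a) $|\nabla_{ij}f(Z)|\neq\lambda$ whenever $Z_{ij}=0$;
- (b) the model gradient has absolute value less than $\lambda$ at every free entry where $Z+D$ vanishes;
- (c) $0<\|D\|_Z\leq1/2-\sigma$.

By Lemma 1.1, a strict step has unit step size.

## 2 Proposed Construction

The construction has three components: a quadratic on which the free-set rule counts in binary, an embedding of its Hessian in a Kronecker product, and a log-determinant instance that follows the counter.

### 2.1 A binary counter for the free-set rule

Fix $m\geq4$. Each cell $\ell=1,\dots,m$ carries seven *signals*, and cell $1$ carries one more, called $o$. Each signal $y_j$ has an affine *target* $\tau_j(y)$ and a *rank* $r_j$:

| Signal | Target | Rank |
|---|---|---|
| $s_\ell$ | $1-2a_{\ell+1}$ | $3(m-\ell)$ |
| $p_\ell$ | $2s_\ell-1$ | $3(m-\ell)+1$ |
| $a_\ell$ | $a_{\ell+1}+s_\ell-p_\ell$ | $3(m-\ell)+2$ |
| $o$ | $a_1$ | $3m$ |
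| $w_\ell$ | $2z_{\ell-1}-1$ | $3m+2\ell-1$ |
| $z_\ell$ | $2w_\ell-1$ | $3m+2\ell$ |
| $h_\ell$ | $h_{\ell-1}-2z_{\ell-1}+2w_\ell$ | $3m+2\ell$ |
| $d_\ell$ | $h_\ell$ | $3m+2\ell+1$ |

The conventions are $a_{m+1}=0$, $z_0=1-o$ and $h_0=1$. A target involves only signals of smaller rank.

Let $\eta=2^{-C_0m}$, where $C_0$ is a sufficiently large absolute integer, and let $\delta=\eta^{5m+2}$. We express the signals through $7m+1$ nonnegative variables $x$. For the types $p,w,z$, set $y_j=\eta^{-r_j}x_j$. For the types $a,o,h$, set $y_j=\eta^{-r_j}x_j-2$. We call these six types *ordinary*. The remaining two signals of a cell share two variables $u_\ell,v_\ell$:

$$s_\ell=\eta^{-r(s_\ell)}\delta(u_\ell+v_\ell),\qquad d_\ell=\eta^{-r(d_\ell)}(u_\ell-v_\ell).$$

Define

$$q(x)=\sum_j\eta^{2r_j}\Big(\tfrac12y_j^2-y_j\tau_j(y)\Big)=\tfrac12x^THx+c^Tx+q(0). \tag{4}$$

Informally, the bit $s_\ell$ can switch on only when both $u_\ell$ and $v_\ell$ are free. While $h_\ell$ alternates in sign, just one of them is freed, and it is always the wrong one. A bit that switches on sends a pulse along the signals $a$. The pulse clears the lower bits and restarts the delay line $w_1,z_1,w_2,\dots$, and $h_\ell$ alternates until this line reaches cell $\ell$.

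**Proposition 2.1** (Counter). *Let $T=2^m$. There are points $x^0,\dots,x^T\geq0$ with pairwise distinct supports such that $H$, $c$ and each $x^t$ are rational with bit length polynomial in $m$. Moreover:*

*(i) $\partial_jq(x^t)=0$ if and only if $x_j^t>0$.*

*(ii) For $t<T$, let $F_t=\{j\mid\partial_jq(x^t)\leq0\}$. Then $\operatorname{supp}x^{t+1}\subseteq F_t$, and $\partial_jq(x^{t+1})\geq0$ for all $j\in F_t$.*

*(iii) $(Hx^t)_{u_m}=-\eta^{5m+1}\xi_t$, where $|\xi_t-2-(-1)^t|\leq1/4$.*

*Proof.* **States.** For $1\leq N\leq2^{m-1}-2$, write $N=\sum_{\ell=1}^m b_\ell2^{\ell-1}$ in binary. Let $\ell_0$ and $\ell_1$ be the positions of the lowest zero and the lowest one. Both are less than $m$. A *state* is a pair $(N,\varphi)$ with phase $0\leq\varphi\leq2\ell_0+1$.

List the states lexicographically, starting at $t=0$. Each $N$ has an even number of phases, at least four. Hence there are more than $T$ states, and $\varphi\equiv t\pmod2$.

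Call cell $\ell$ *on* if $b_\ell=1$. Call it *half* if $\varphi=0$ and $\ell<\ell_1$, or if $\varphi=2\ell_0+1$ and $\ell=\ell_0$. Otherwise call it *off*. Cell $m$ is always off. With $[\cdot]$ denoting the indicator, the *nominal signals* of the state are

$$s_\ell=b_\ell,\quad p_\ell=b_\ell-[\varphi=0,\ \ell=\ell_1],\quad a_\ell=[\varphi=0,\ \ell\leq\ell_1],\quad o=[\varphi=0],$$

$$w_\ell=[\varphi\geq2\ell],\quad z_\ell=[\varphi\geq2\ell+1],\quad h_\ell=(-1)^{\min\{\varphi,2\ell\}},\quad d_\ell=h_\ell\,[\ell\text{ is not off}].$$

The *intended support* contains all variables of types $a,o,h$, and those of types $p,w,z$ with nominal value $1$. It also contains $u_\ell,v_\ell$ in on cells and $u_\ell$ in half cells. This set determines the state.

Substitution in the table shows that each ordinary signal in the intended support equals its target. So do $s_\ell$ in on cells and $d_\ell$ in on or half cells. Note also that $h_\ell=1$ in half cells and $h_\ell=(-1)^\varphi$ in off cells.

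**The points $x^t$.** Put

$$\psi_j=\eta^{-2r_j}\frac{\partial q}{\partial y_j}=y_j-\tau_j(y)-\sum_i\eta^{2(r_i-r_j)}\frac{\partial\tau_i}{\partial y_j}\,y_i .$$

The last sum has at most two nonzero terms, each with coefficient $O(\eta^2)$. For an ordinary signal, $\partial_jq=\eta^{r_j}\psi_j$. For a pair, with $\delta_\ell=\eta^{5(m-\ell)+1}$,

$$\partial_{u_\ell}q=\eta^{r(d_\ell)}(\delta_\ell\psi_{s_\ell}+\psi_{d_\ell}),\qquad\partial_{v_\ell}q=\eta^{r(d_\ell)}(\delta_\ell\psi_{s_\ell}-\psi_{d_\ell}). \tag{5}$$

Define $x^t$ by requiring $\partial_jq=0$ on the intended support and $x_j=0$ elsewhere. For an ordinary signal, this reads $\psi_j=0$ or $y_j=0$. For a pair, it reads:

- on: $\psi_{s_\ell}=\psi_{d_\ell}=0$;
- half: $s_\ell=\delta\eta^{5\ell+1}d_\ell$ and $\psi_{d_\ell}=-\delta_\ell\psi_{s_\ell}$;
- off: $s_\ell=d_\ell=0$.

At $\eta=0$, this linear system in $y$ is unit triangular in rank order, and the nominal signals solve it. Its off-diagonal absolute row sums are at most $5$, so its inverse has norm $2^{O(m)}$. The actual system differs from it by $O(\eta)$ in each row. For large $C_0$, the solution is therefore unique, and every $y_j$ and $\psi_j$ is within $1/10$ of the nominal value of $y_j$ and $y_j-\tau_j(y)$, respectively. The bit length claim follows from Cramer's rule.

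All variables in the intended support are positive. For ordinary signals this is immediate. In a half cell, $u_\ell=\eta^{r(d_\ell)}d_\ell>0$. In an on cell, $u_\ell$ and $v_\ell$ equal $\frac12(\delta^{-1}\eta^{r(s_\ell)}s_\ell\pm\eta^{r(d_\ell)}d_\ell)>0$.

**Violators.** Outside the support, an ordinary signal has nominal target $\pm1$, and its derivative has the opposite sign. In an off cell, the signs in (5) are determined by $\psi_{d_\ell}\approx-(-1)^\varphi$. In a half cell, $\partial_{v_\ell}q$ is a positive multiple of $\psi_{s_\ell}$. The nominal target of $s_\ell$ there is $-1$ if $\varphi=0$ and $+1$ otherwise.

This proves (i). It also shows that the variables with negative derivative, which we call *violators*, are exactly:

- (V1) $p_{\ell_1}$ if $\varphi=0$; $w_i$ if $\varphi=2i-1$; and $z_i$ if $\varphi=2i>0$;
- (V2) in each off cell, $u_\ell$ if $\varphi$ is even and $v_\ell$ if $\varphi$ is odd;
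- (V3) $v_{\ell_0}$ if $\varphi=2\ell_0+1$.

**Transitions.** From $(N,\varphi)$ to $(N,\varphi+1)$, the support gains the variable in (V1), and also $u_{\ell_0}$ if $\varphi=2\ell_0$. From $(N,2\ell_0+1)$ to $(N+1,0)$, it gains only $v_{\ell_0}$. Each gained variable is a violator of the earlier state, so $\operatorname{supp}x^{t+1}\subseteq F_t$.

For (ii), it remains to show that every violator had a positive derivative in the preceding state.

- A variable in (V1) had value $0$ and nominal target $-1$ there.
- A cell in (V2) was either off with the opposite parity, or half with phase $0$. In the first case, the signs in (5) were reversed. In the second case, the new violator is $v_\ell$, whose derivative was positive.
- The cell in (V3) was off with an even phase, so $\partial_{v_{\ell_0}}q$ was positive.

Finally, $(Hx^t)_{u_m}=\partial_{u_m}q(x^t)-\partial_{u_m}q(0)$. The quantity $\psi_{d_m}=d_m-h_m$ equals $2$ at $x=0$ and is within $1/10$ of $-(-1)^t$ at $x^t$. Since $\delta_m=\eta$ and $\psi_{s_m}$ is bounded at both points, (5) gives (iii). □

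### 2.2 Embedding in a Kronecker product

From now on, let $m=24k^2$ and $n_0=48k+3$ for an integer $k\geq1$. We assign the variables to positions in an off-diagonal block of an $n_0\times n_0$ matrix. Let $\mathcal Lx$ be the symmetric matrix with $x_j$ at the position of $j$ and at its mirror image, and with zeros elsewhere.

**Lemma 2.2** (Kronecker embedding). *There are a matrix $\bar W=A\oplus B\succ0$ of order $n_0$, with polynomial bit length, and an injective assignment of the variables to its off-diagonal block, with the following property. For every $x$, the matrix $\bar W(\mathcal Lx)\bar W$ has zero diagonal blocks and has the entry $(Hx)_j$ at the position of $j$.*

*Proof.* In the coordinates $\eta^{r_j}y_j$, the Hessian $K$ of $q$ has unit diagonal. Its other nonzero entries are $-\eta^{r_j-r_i}\partial\tau_j/\partial y_i$ and their mirror images. By the table, these link only equal or adjacent cells, and they depend only on the two types and the difference of the cell numbers. The signal $o$ occurs once and is linked only to cell $1$.

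Thus $K$ is a principal submatrix of a block Toeplitz tridiagonal matrix with $8\times8$ blocks $K_0=I+O(\eta)$ and $K_1=K_{-1}^T=O(\eta)$. The same holds for $H$, with blocks $H_i=P^TK_iP$. Here the invertible matrix $P$ maps $(u,v)$ to $(\delta(u+v),u-v)$ and fixes the other six coordinates.

Let $A$ be circulant on $\mathbb Z_{24k+3}$, with entries $1$ at offset $0$ and $1/4$ at offsets $\pm1$. Let $B$ be block circulant on $\mathbb Z_{3k}$, with blocks $H_0$ at offset $0$ and $4H_{\pm1}$ at offsets $\pm1$. All other entries vanish. Then $A\succ0$. Also $B\succ0$, because $B$ is congruent to a matrix within $O(\eta)$ of the identity in spectral norm.

Assign a variable of cell $\ell$ to row $\ell\bmod(24k+3)$, and to the column of its type in block $\ell\bmod3k$. The two moduli have least common multiple $3k(8k+1)>m$, so the assignment is injective.

The coefficient linking variables of cells $\ell$ and $\ell'$ is the product of an entry of $A$ and an entry of $B$. It vanishes unless

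$$\ell'-\ell\equiv i\pmod{24k+3},\qquad\ell'-\ell\equiv i'\pmod{3k},\qquad i,i'\in\{0,\pm1\}.$$

Reduction modulo $3$ gives $i=i'$. Hence $3k(8k+1)$ divides $\ell'-\ell-i$, whose absolute value is at most $m$. Therefore $\ell'-\ell=i$, and in this case the product is the required entry of $H_i$. □

### 2.3 The log-determinant instance

Let $\bar X=\bar W^{-1}$, and let $\lambda$ be the largest power of two with $\lambda\|\bar X\|_1\leq10^{-3}$. In particular, $\lambda\leq10^{-3}$. For $\theta>0$, define

$$\Sigma=\operatorname{sgn}(\bar X)+\mathcal L\mathbf 1,\qquad S=\bar W-\lambda\Sigma+\theta\mathcal Lc,\qquad Z^0=\bar X+\theta\mathcal Lx^0 .$$

In this subsection, constants in $O(\cdot)$ are independent of $t$ and $\theta$ and are at most $2^{\operatorname{poly}(k)}$. "Small $\theta$" means below a threshold of the form $2^{-\operatorname{poly}(k)}$. The nonzero entries of $\bar X$, $x^t$ and $\nabla q(x^t)$ are at least $2^{-\operatorname{poly}(k)}$ in absolute value. Put $E^t=\bar W(\mathcal Lx^t)\bar W$.

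**Lemma 2.3** (QUIC follows the counter). *For small $\theta$, the first $T$ exact steps are strict. The iterate $Z^t$ equals $\bar X+\theta\mathcal Lx^t+O(\theta^2)$ and has the sign pattern of $\bar X+\mathcal Lx^t$. The matrices $W^t=(Z^t)^{-1}$ and $V^t=2W^t-W^tZ^{t+1}W^t$ satisfy*

$$\bar W-W^t=\theta E^t+O(\theta^2),\qquad\bar W-V^t=\theta E^{t+1}+O(\theta^2),\qquad\operatorname{diag}V^t=\operatorname{diag}\bar W. \tag{6}$$

*Proof.* We define a sequence and then check that it is the exact run. Let $\mathcal V_t$ be the space of symmetric matrices supported on $\operatorname{supp}(\bar X+\mathcal Lx^t)$. Given $Z^t\succ0$, let $Z^{t+1}\in\mathcal V_{t+1}$ be the unique solution of

$$\bar W+\theta\mathcal Lc-V^t\perp\mathcal V_{t+1}. \tag{7}$$

Let $C_1=1+\max_t\|\mathcal Lx^t\|_F$, and assume $\|Z^t-\bar X\|_F\leq C_1\theta$, as holds for $t=0$. Write $Z^{t+1}=\bar X+\theta\mathcal Lx^{t+1}+Y$ with $Y\in\mathcal V_{t+1}$. The identity $\bar W-2W+W\bar XW=(W-\bar W)\bar X(W-\bar W)$ gives

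$$\bar W-V^t=\theta E^{t+1}+W^tYW^t+O(\theta^2).$$

By Lemma 2.2 and Proposition 2.1(i), the matrix $\mathcal Lc+E^{t+1}$ is orthogonal to $\mathcal V_{t+1}$. Pairing (7) with $Y$ therefore yields $Y=O(\theta^2)$, with a constant independent of $t$. For small $\theta$, it follows that $\|Z^{t+1}-\bar X\|_F\leq C_1\theta$. By induction, the expansions and sign patterns hold for all $t\leq T$. The diagonal identity in (6) is part of (7).

The gradient and the model gradient are thus

$$S-W^t=-\lambda\Sigma+\theta(\mathcal Lc+E^t)+O(\theta^2),\qquad S-V^t=-\lambda\Sigma+\theta(\mathcal Lc+E^{t+1})+O(\theta^2).$$

At the position of a variable with $x_j^t=0$, the gradient is $-\lambda+\theta\partial_jq(x^t)+O(\theta^2)$. At all other zeros of $Z^t$, it is $O(\theta)$. Hence condition (a) of Definition 1.3 holds, and the free set consists of $\operatorname{supp}\bar X$ and the positions of $F_t$.

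By Proposition 2.1(ii), $Z^{t+1}$ is supported on this set. By (7), the model gradient equals $-\lambda\operatorname{sgn}(Z^{t+1})$ on the support of $Z^{t+1}$. At the other free entries, it lies in $(-\lambda,0)$, because $\partial_jq(x^{t+1})>0$ there. These are the optimality conditions of the model, together with (b). Condition (c) holds because the supports differ and $Z^{t+1}-Z^t=O(\theta)$. □

We now add four indices $i_+,i_-,j_+,j_-$ to create a constant gap. Let $(i_*,j_*)$ be the position of $u_m$. Take a large power of two $M$, and set $\theta=\lambda/(M^2\eta^{5m+1})$. Define

$$\Omega=M^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+15\lambda\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\Theta=\Omega\oplus\Omega,$$

$$C=M[e_{i_*},-e_{i_*},e_{j_*},-e_{j_*}],\qquad R=[I\ \ C].$$

For $Z\succ0$ of order $n_0$, put

$$\operatorname{ext}(Z)=\begin{pmatrix}Z+C\Theta^{-1}C^T&-C\Theta^{-1}\\-\Theta^{-1}C^T&\Theta^{-1}\end{pmatrix},\quad\text{so that}\quad\operatorname{ext}(Z)^{-1}=R^TZ^{-1}R+(0\oplus\Theta). \tag{8}$$

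Let $\Gamma$ be symmetric, with entry $2\iota\iota'-3/2$ at $(i_\iota,j_{\iota'})$ for $\iota,\iota'\in\{\pm1\}$, and zero apart from these entries and their mirror images. Finally, set

$$\tilde\Sigma=\operatorname{sgn}(\operatorname{ext}(\bar X))+(\mathcal L\mathbf 1\oplus0),\qquad\tilde S=\operatorname{ext}(\bar X)^{-1}-\lambda\tilde\Sigma+\theta(\mathcal Lc\oplus0)+\lambda\Gamma .$$

**Lemma 2.4** (Constant gap). *Let $\tilde Q$ be the objective with data $(\tilde S,\lambda)$, and let $\tilde Z^t=\operatorname{ext}(Z^t)$. For small $\theta$:*

*(i) $\tilde Z^0,\dots,\tilde Z^T$ is the exact run for $\tilde Q$, and its steps are strict.*

*(ii) $\tilde S\succ0$, and $1.1\cdot10^{-3}\leq\tilde Q(\tilde Z^t)-\tilde Q^*\leq1/3$ for all $t\leq T$.*

*Proof.* (i) We have $C\Theta^{-1}=C/(2M^2)$ and $C\Theta^{-1}C^T=e_{i_*}e_{i_*}^T+e_{j_*}e_{j_*}^T$. Hence the leading block of $\tilde Z^t$ has the signs of $Z^t$. The candidate direction $(Z^{t+1}-Z^t)\oplus0$ has the same local norm as before. By (8), the gradient and the model gradient are

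$$-\lambda\tilde\Sigma+\theta(\mathcal Lc\oplus0)+\lambda\Gamma+R^T(\bar W-Y)R,$$

with $Y=W^t$ and $Y=V^t$, respectively. On the leading block, they agree with those of Lemma 2.3. We check the new entries using (6) and $M=O(\theta^{-1/2})$.

At a new nonzero entry of $\tilde Z^t$, the last term is a diagonal entry of $\bar W-Y$ times $\pm M$ or $\pm M^2$. So the model gradient equals $-\lambda\tilde\Sigma_{ij}$ exactly, and the gradient equals it up to $O(\theta)$.

At a zero entry between an old and a new index, the gradient is $O(\sqrt\theta)$. Such an entry is not free.

At $(i_\iota,j_{\iota'})$, Proposition 2.1(iii) shows that the gradient is

$$-\lambda\big(\tfrac32+\iota\iota'(\xi_t-2)\big)+O(\theta).$$

Up to $O(\theta)$, this lies in $\lambda[-\frac{11}4,-\frac94]$ if $\iota\iota'=(-1)^t$, and in $\lambda[-\frac34,-\frac14]$ otherwise. The entry is free exactly in the first case. The model gradient has $\xi_{t+1}$ in place of $\xi_t$, so at a free entry it lies in the second interval, up to $O(\theta)$. The candidate therefore satisfies the optimality conditions of the model, and the step is strict.

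(ii) Write $Z=\tilde Z^t$ and $G=\tilde S-Z^{-1}$. The gradient estimates above give $\|G\|_\infty\leq3\lambda$. Since $\|\Theta^{-1}\|_1=2/(15\lambda)$,

$$\lambda\|Z\|_1\leq\lambda\|\bar X\|_1+2\lambda+\tfrac2{15}+O(\sqrt\theta)\leq\tfrac17 .$$

The eigenvalues $1+\mu_i$ of $\tilde SZ$ therefore satisfy $\sum_i\mu_i^2=\operatorname{tr}(ZGZG)\leq\|G\|_\infty^2\|Z\|_1^2\leq9/49$. Hence $\tilde S\succ0$. Bounding $\tilde Q^*$ below by the unpenalized minimum gives

$$\tilde Q(Z)-\tilde Q^*\leq\sum_i\big(\mu_i-\log(1+\mu_i)\big)+\tfrac17\leq\tfrac9{49}+\tfrac17<\tfrac13 .$$

For the lower bound, let $f_1=e_{i_+}+e_{i_-}$, $f_2=e_{j_+}+e_{j_-}$ and $D=f_1f_2^T+f_2f_1^T$. By (8), $Z^{-1}f_i=30\lambda f_i$. Also $\langle\tilde S,D\rangle=-12\lambda$ and $\|Z+sD\|_1=\|Z\|_1+8s$ for $s\geq0$. Thus, for $0\leq60\lambda s<1$,

$$\tilde Q(Z+sD)-\tilde Q(Z)=-4\lambda s-\log(1-3600\lambda^2s^2).$$

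At $\lambda s=1/1800$, this is at most $-1/450+1/899<-1.1\cdot10^{-3}$. □

## 3 Iteration Complexity

### 3.1 Lower bound for exact Newton directions

**Theorem 3.1** (Exact directions). *For every $n\geq2800$, there are rational $n\times n$ matrices $S,Z^0\succ0$ and a rational uniform weight $\lambda>0$, all of bit length polynomial in $n$, with $Q(Z^0)-Q^*\leq1/3$ and the following property. For $t\leq2^{n^2/100}$, the iterates $Z^t$ of Algorithm 1 with $\epsilon=0$ are generated by unit steps, have pairwise distinct supports, and satisfy $Q(Z^t)-Q^*>10^{-3}$.*

*Proof.* Take $k=\lfloor(n-9)/48\rfloor$. Then $m=24k^2\geq(n-56)^2/96\geq n^2/100$. Apply Lemma 2.4 with $M=2^{\operatorname{poly}(k)}$. The resulting instance has order $48k+7\leq n-2$. Pad it with $1\times1$ blocks $S_{ii}=\lambda$ and $Z^0_{ii}=1/(2\lambda)$. These blocks are optimal and never move. □

On the support of this $Z^0$, the gradient is $-\lambda\operatorname{sgn}(Z^0)+O(\theta)$, and elsewhere it is at most $3\lambda$ in absolute value. So $Z^0$ solves $(\mathcal P_{\rm sub})$ exactly for some weights in $[\lambda/2,3\lambda]$. It is the kind of warm start that reweighting produces.

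### 3.2 Lower bound under the inexact criterion

A coarse tolerance could derail the counter. We therefore add a $2\times2$ block on which coarse directions make almost no progress, and which leaves the counter intact when the tolerance is fine. The next two lemmas are proved in Appendices A.2 and A.3.

Call the instance of Lemma 2.4, padded to order $n-2$, the *main block*. We keep the notation $\tilde Q$ and $\tilde Z^t$ for it. This block and $T$ are now fixed.

**Lemma 3.2** (Stability). *There are $\epsilon_0,\zeta>0$ with the following property. Let $t_1\leq T$ and $Y^0=\tilde Z^0$. For $t<t_1$, let $Y^{t+1}=Y^t+D^t$, where $D^t$ is either the exact direction at $Y^t$ or a sweep iterate $\Delta^{(s)}$ with*

$$\|\Delta^{(s)}-\Delta^{(s-1)}\|_1\leq\epsilon_0(\|\Delta^{(s)}\|_1+1).$$

*Then, for $t<t_1$, we have $Y^{t+1}\succ0$ and*

$$\tilde Q^*+10^{-3}<\tilde Q(Y^{t+1})\leq\tilde Q(Y^t)+\sigma\triangle(D^t;Y^t)-\zeta .$$

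Let $\Pi_\pm=\frac12\left(\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right)$. For small $\omega>0$, define the *slow block* by

$$G=\omega^{-1}\Pi_++\Pi_-,\qquad\hat S=G-2\lambda\Pi_-\succ0,\qquad\hat Z^0=\omega\Pi_++\tfrac12\Pi_- .$$

On matrices $\hat Z$ with the sign pattern of $\Pi_-$, its objective is $\hat Q=\operatorname{tr}U-\log\det U+\text{const}$, where $U=G^{1/2}\hat ZG^{1/2}$. The minimizer is $U=I$, and the initial gap is $\log2-1/2$.

**Lemma 3.3** (Slow block). *Let $\hat Z^{t+1}=\hat Z^t+\beta_t\hat D^t$, where $\beta_t\in[0,1]$ and $\hat D^t$ is exact or results from any number of sweeps. As $\omega\to0$, the following hold uniformly over these choices and over $t\leq T$.*

*(i) There are $r_t\in[0,1/2]$ and $\varrho_t\in[0,1]$ with*
$$U^t=I-r_t\Pi_-+o(1),\qquad G^{1/2}\hat D^tG^{1/2}=\varrho_tr_t(1-r_t)\Pi_-+o(1).$$
*Both $\hat Z^t$ and $\hat Z^t+\hat D^t$ have the sign pattern of $\Pi_-$.*

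*(ii) Each sweep changes the direction by $O(\omega)$ in the norm $\|\cdot\|_1$.*

**Theorem 3.4** (Every fixed tolerance). *For every $n\geq2800$ and every uniform weight $\lambda>0$, there are $n\times n$ matrices $S,Z^0\succ0$ with $Q(Z^0)-Q^*\leq1$ and the following property. For every fixed $\epsilon\geq0$ and every choice of coordinate orders, Algorithm 1 satisfies*

$$Q(Z^t)-Q^*>10^{-3}\qquad\text{for all }t\leq2^{n^2/100}.$$

*Proof.* By scaling, we may use the $\lambda$ of Section 2.3. Take the block diagonal sum of the main and slow blocks. Its initial gap is at most $1/3+\log2-1/2<1$.

Entries between the blocks are never free. So the blocks interact only through the test (2) and the common step size, and Lemma 3.3 applies to every run. All requirements on $\omega$ below are independent of $\epsilon$ and of the orders.

*Case 1: $\epsilon\leq\epsilon_0$.* Suppose that all steps before some $t<T$ were unit steps. Lemma 3.3(i) gives $\|\hat D^t\|_1\leq1/2+o(1)\leq1$, and likewise at earlier steps. By (2), the main block then meets the hypothesis of Lemma 3.2 through step $t$.

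For the slow block, write $r=r_t$ and $\varrho=\varrho_t$. Then $\triangle(\hat D^t;\hat Z^t)=-\varrho r^2+o(1)$, and

$$\hat Q(\hat Z^t+\hat D^t)-\hat Q(\hat Z^t)=\varrho r(1-r)-\log(1+\varrho r)+o(1)\leq-\tfrac12\varrho r^2+o(1).$$

Thus the slow block violates (3) at the unit step by at most $o(1)$. For small $\omega$, the slack $\zeta$ of the main block absorbs this error, and step $t$ is a unit step. By induction and Lemma 3.2, the gap of the main block exceeds $10^{-3}$ up to time $T$.

*Case 2: $\epsilon>\epsilon_0$.* Sweeps do not increase $J$, so $\triangle\leq0$ and $Q(Z^t)$ is nonincreasing. The main block therefore stays in the compact set $\mathcal K=\{\tilde Q\leq\tilde Q^*+1\}$. Let $s_0=s_0(\mathcal K,\epsilon_0)$ be given by Lemma 1.2(ii).

Suppose that an inner loop reaches a sweep at which the slow direction has norm $\|\hat\Delta^{(s)}\|_1\geq\sqrt\omega$, and take the first such $s$. By Lemma 3.3(ii), for small $\omega$ we have $s\geq s_0$, and the last increment of the slow block is at most $\epsilon_0\sqrt\omega$. Each block then satisfies (2) separately, so the loop stops.

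In every step, therefore, $\|\hat D^t\|_1\leq\sqrt\omega+O(\omega)$. Since $\langle\Pi_-,U^t\rangle=\langle\Pi_-,\hat Z^t\rangle$, it follows that $r_t=1/2+o(1)$ for $t\leq T$. The gap of the slow block remains $\log2-1/2+o(1)>10^{-3}$. □

To pass to DIIR-QUIC, we need a bound on level sets. For uniform weights,

$$Q^*\leq Q(Z/2)=Q(Z)-\tfrac12\big(\operatorname{tr}(SZ)+\lambda\|Z\|_1\big)+n\log2 .$$

Hence, for $n\geq4$ and $S\succeq0$,

$$Q(Z)-Q^*\leq1\quad\Longrightarrow\quad\|Z\|_1\leq2n/\lambda. \tag{9}$$

**Corollary 3.5** (DIIR-QUIC). *Let $n\geq2800$, and let $\phi'(t_0)>0$ for some $t_0>0$, as holds under [1, Assumption 1.1]. Suppose $\rho\phi'(t_0)\geq n\max\{130,3/t_0\}$. Then there are $S,X^0\succ0$ and a symmetric, entrywise positive $\mathcal E^0$ for which the first outer iteration of DIIR-QUIC takes more than $2^{n^2/100}$ Newton steps, for every fixed $\epsilon\geq0$.*

*Proof.* Apply Theorem 3.4 with $\lambda=\rho\phi'(t_0)$. Set $X^0=Z^0$ and $\mathcal E^0_{ij}=t_0-|X^0_{ij}|$, which is positive by (9). All weights in the first subproblem then equal $\lambda$. Let $Z^*$ be its minimizer. If (1) held at some $t\leq2^{n^2/100}$, convexity and (9) would give

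$$Q(Z^t)-Q^*\leq\|Z^0-Z^t\|_F\,\|Z^t-Z^*\|_F\leq(4n/\lambda)^2<10^{-3},$$

contradicting Theorem 3.4. □

### 3.3 A matching upper bound and a remedy

For exact directions, the number of steps is governed by the number of different free sets. The next result allows arbitrary positive weights. For $K=1$, it gives a bound of the type proved in [5].

**Theorem 3.6** (Upper bound). *Run Algorithm 1 with exact directions on symmetric index sets $\mathcal F_t\supseteq\mathcal F(Z^t)$, of which at most $K$ are distinct. Suppose $lI\preceq Z\preceq uI$ on $\{Q\leq Q(Z^0)\}$, with $l>0$. Put $\kappa=u/l$ and $\gamma_*=\min\{\sigma/2,(1/2-\sigma)^2\}$. For $\varepsilon\in(0,1/2]$, the number of $t$ with $Q(Z^t)-Q^*>\varepsilon$ is at most*

$$\frac{2(Q(Z^0)-Q^*)}{\sigma\pi\gamma_*}+K\Big(1+\log_2\log_2\frac{\kappa^2}{\varepsilon}\Big).$$

*Proof.* Put $\gamma_t=-\triangle(D^t;Z^t)$. The separable function $\triangle(D;Z^t)+\|D\|_F^2/(2l^2)$ majorizes $J(D;Z^t)$, and its unrestricted minimizer is supported on $\mathcal F(Z^t)$. So each of its values is at least $J(D^t;Z^t)\geq-\gamma_t$. Evaluate it at $D=\kappa^{-2}(Z^*-Z^t)$, where $Z^*$ minimizes $Q$. Convexity of $g$ and $u^{-2}$-strong convexity of $f$ on the level set give

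$$Q(Z^t)-Q^*\leq\kappa^2\gamma_t. \tag{10}$$

Call a step *long* if $\gamma_t>\gamma_*$, and *short* otherwise. By Lemma 1.1, a long step decreases $Q$ by at least $\sigma\pi\gamma_t/(1+\sqrt{\gamma_t})\geq\sigma\pi\gamma_*/2$. This accounts for the first term.

A short step has unit size. Let $\mu_i$ be the eigenvalues of $W^tD^t$, so that $\sum_i\mu_i^2\leq\gamma_t\leq1/4$. Let $V=W^t-W^tD^tW^t\succ0$. Optimality of $D^t$ says that $V-S$ agrees on $\mathcal F_t$ with a subgradient of $g$ at $Z^{t+1}$. Hence, for every $Y\succ0$ supported on $\mathcal F_t$,

$$\begin{aligned}Q(Y)-Q(Z^{t+1})&\geq\langle V,Y-Z^{t+1}\rangle-\log\det Y+\log\det Z^{t+1}\\&\geq n+\log\det(VZ^{t+1})-\operatorname{tr}(VZ^{t+1})\\&=\sum_i\big(\mu_i^2+\log(1-\mu_i^2)\big)\geq-\gamma_t^2 .\end{aligned}$$

If $t<t'$ are short steps with the same index set, we may take $Y=Z^{t'+1}$. Monotonicity then gives

$$\sigma\gamma_{t'}\leq Q(Z^{t'})-Q(Z^{t'+1})\leq Q(Z^{t+1})-Q(Z^{t'+1})\leq\gamma_t^2 .$$

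So the $j$th short step on a given set has $\gamma_t/\sigma\leq2^{-2^{j-1}}$. By (10), its gap can exceed $\varepsilon$ only if $j<1+\log_2\log_2(\kappa^2/\varepsilon)$. □

**Corollary 3.7** (Worst case for exact directions). *Consider instances with a uniform weight and initial gap at most $1$, whose bit length is bounded by a fixed, sufficiently large polynomial in $n$. Count the exact steps needed to reach a gap of at most $10^{-3}$.*

*(i) For QUIC, the worst-case count is $2^{\Theta(n^2)}$.*

*(ii) With the cumulative sets $\mathcal F_t=\bigcup_{t'\leq t}\mathcal F(Z^{t'})$, it is $O(n^2\log n)$.*

*Proof.* Evaluating $Q$ at $I/(\operatorname{tr}S+n\lambda)$ shows that, on the level set,

$$-\log\det Z\leq Q(Z)\leq2+n\log(\operatorname{tr}S+n\lambda).$$

Together with (9), this bounds $\log\kappa$ by a polynomial in $n$. Diagonal entries are always free, so $K\leq2^{n(n-1)/2}$ for QUIC and $K\leq n(n-1)/2+1$ for the cumulative rule. Now apply Theorems 3.6 and 3.1. □

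## 4 Conclusion

We have shown that one warm-started subproblem of DIIR-QUIC can require $2^{\Omega(n^2)}$ Newton steps to reach constant accuracy, however its fixed inner tolerance is chosen. For exact directions and data of polynomial bit length, the order of the exponent is optimal. In that setting the cause is the removal of indices from the free set, since keeping them gives a polynomial bound.

We have not settled whether the lower bound holds from the diagonal initialization, or with tolerances that vary between Newton steps. We have also not bounded the bit length of the instance in Theorem 3.4.

## A Auxiliary proofs

### A.1 Proofs of Lemmas 1.1 and 1.2

*Proof of Lemma 1.1.* Optimality gives $G\in\partial g(Z+D)$ with $\langle\nabla f(Z)+WDW+G,D\rangle=0$. Since $g(Z+D)-g(Z)\leq\langle G,D\rangle$, we obtain $\triangle\leq-\nu^2$.

The eigenvalues of $WD$ have squared sum $\nu^2$, and $x-\log(1+x)\leq x^2/(2(1-|x|))$ for $|x|<1$. So for $\beta\in(0,1]$ with $\beta\nu<1$, we have $Z+\beta D\succ0$ and

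$$Q(Z+\beta D)-Q(Z)\leq\beta\triangle+\frac{\beta^2\nu^2}{2(1-\beta\nu)}\leq\beta\triangle\Big(1-\frac{\beta}{2(1-\beta\nu)}\Big).$$

The last factor is at least $1/2$ when $\beta\leq1/(1+\nu)$. For $\beta=1$ and $\nu\leq1/2-\sigma$, it is at least $2\sigma/(1+2\sigma)>\sigma$. □

*Proof of Lemma 1.2.* (i) Let $\Delta'$ be the direction just after the entry $(i,j)$ is updated in sweep $s$. The optimality condition for this entry holds at $\Delta'$. It therefore holds at $\Delta^{(s)}$ once $E_{ij}=-[W(\Delta^{(s)}-\Delta')W]_{ij}$ is added to the gradient. Since $\|\Delta^{(s)}-\Delta'\|_1\leq\|\Delta^{(s)}-\Delta^{(s-1)}\|_1$, the bound follows.

(ii) Below, the positive constants $c,C$ depend only on $\mathcal K$. Let $D^*$ be the exact direction, and put $e_s=J(\Delta^{(s)};Z)-J(D^*;Z)$ and $h_s=\|\Delta^{(s)}-\Delta^{(s-1)}\|_F$. Strong convexity gives $e_{s-1}-e_s\geq ch_s^2$. Together with (i), it also gives $e_s\leq Ch_s^2$. Hence $e_s\leq C\varrho^{s-1}h_1^2$ for some $\varrho=\varrho(\mathcal K)<1$.

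Coordinate updates are uniformly Lipschitz maps that fix $D^*$, so $h_1\leq C\|D^*\|_F$. Therefore $\|\Delta^{(s)}-D^*\|_F^2\leq C\varrho^{s-1}\|D^*\|_F^2$, which implies (2) for all large $s$, uniformly on $\mathcal K$. □

### A.2 Proof of Lemma 3.2

We show by induction on $t$ that, as $\epsilon_0\to0$, the matrix $Y^t$ tends to $\tilde Z^t$ and eventually has the same support, uniformly over admissible sequences. This holds for $t=0$. Assume it for some $t<T$.

By Definition 1.3(a), the free sets of $Y^t$ and $\tilde Z^t$ eventually agree. By Lemma 1.2(i), $D^t$ minimizes a model with a linear perturbation $E=O(\epsilon_0(\|D^t\|_1+1))$. Strong convexity gives $\|D^t\|_1=O(1+\|E\|_\infty)$, so $D^t$ is bounded and $E\to0$. The minimizer of a strongly convex model depends continuously on its data. Hence $Y^{t+1}\to\tilde Z^{t+1}$.

At a free entry where $\tilde Z^{t+1}$ vanishes, the perturbed model gradient is eventually less than $\lambda$ in absolute value, by Definition 1.3(b). So $Y^{t+1}$ vanishes there too. This completes the induction.

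Along the exact run, (3) holds strictly and the gaps are at least $1.1\cdot10^{-3}$. There are finitely many steps, so both conclusions follow by continuity. □

### A.3 Proof of Lemma 3.3

We use induction on $t$. Assume $U=U^t=I-r\Pi_-+o(1)$ with $r\in[0,1/2]$, as holds for $t=0$. For bounded symmetric $Y$,

$$G^{-1/2}YG^{-1/2}=\langle\Pi_-,Y\rangle\Pi_-+O(\sqrt\omega). \tag{11}$$

So $\hat Z^t$ has the sign pattern of $\Pi_-$, and all its entries are free. We first replace the penalty by the linear function that agrees with it on this sign pattern, and justify the replacement at the end.

Work in the coordinates $D\mapsto G^{1/2}DG^{1/2}$, with the inner product $\langle X,Y\rangle_U=\operatorname{tr}(U^{-1}XU^{-1}Y)$. Its norm is uniformly equivalent to the Frobenius norm. The exact direction is $U-U^2=r(1-r)\Pi_-+o(1)$. Let $E$ be the current direction minus the exact one.

A coordinate update is the orthogonal projection $E\mapsto E-\langle E,N_i\rangle_UN_i$, where $N_1,N_2,N_3$ are the normalized coordinate directions. In the Frobenius-orthonormal basis $\Pi_+,\ \operatorname{diag}(1,-1)/\sqrt2,\ \Pi_-$, they are proportional to

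$$(1,\sqrt{2\omega},\omega),\qquad(1,-\sqrt{2\omega},\omega),\qquad(1,0,-\omega). \tag{12}$$

The norm $\|E\|_U$ never increases, so all step lengths are bounded. A step of length one changes the corresponding original entry by $O(\omega)$. This gives (ii).

Let $N=U\Pi_-U/\langle\Pi_-,U\rangle=(1-r)\Pi_-+o(1)$. This is a unit vector, and its orthogonal complement consists of the matrices whose third coordinate is zero. Write $E=\chi N+E_\perp$ with $E_\perp$ orthogonal to $N$. Initially, $\chi=-r+o(1)$ and $E_\perp=o(1)$.

By (12), $\langle N,N_i\rangle_U=O(\omega)$. Also, $E_\perp$ is a combination of the $N_i$ with coefficients $O(\omega^{-1/2}\|E_\perp\|_U)$. Pairing this combination with $E_\perp$ gives

$$\|E_\perp\|_U\leq O(\omega^{-1/2})\max_i|\langle E_\perp,N_i\rangle_U|. \tag{13}$$

Consider a sweep whose three step lengths have squared sum $h^2$. It decreases $\|E\|_U^2$ by $h^2$ and changes $\chi$ by $O(\omega h)$. So it can increase $\|E_\perp\|_U$ only if $h=O(\omega)$. Each $\langle E,N_i\rangle_U$ vanishes just after update $i$, so in that case all three are $O(\omega)$ at the end of the sweep. Then (13) gives $\|E_\perp\|_U=O(\sqrt\omega)$. Consequently, $E_\perp=o(1)$ after every sweep, uniformly in the number of sweeps.

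We always have $|\chi|\leq\|E\|_U\leq r+o(1)$. Suppose that $\chi\geq0$ initially or at the end of some sweep. At the first such time, $\chi=o(1)$ and hence $E=o(1)$, and this persists afterwards. Thus $-r-o(1)\leq\chi\leq o(1)$ throughout. After any number of sweeps, the direction is therefore

$$(r+\chi)(1-r)\Pi_-+o(1)=\varrho r(1-r)\Pi_-+o(1)\quad\text{for some }\varrho\in[0,1].$$

Within each sweep, the sum of $U$ and the current direction is bounded and has third coordinate at least $1/2-o(1)$. By (11), the sign pattern never changes. Since the true model is convex, its coordinate updates and its minimizer coincide with those of the smooth model.

Finally, $r_{t+1}=r-\beta_t\varrho r(1-r)$ lies in $[0,1/2]$, which closes the induction over the fixed horizon $T$. □

## References

[1] X. Yang, J. Wei, and M. Yamashita, "Efficient QUIC-based damped inexact iterative reweighting for sparse inverse covariance estimation with nonconvex partly smooth regularization," preprint.

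[2] J. Friedman, T. Hastie, and R. Tibshirani, "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, vol. 9, no. 3, pp. 432–441, 2008.

[3] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon, and P. Ravikumar, "QUIC: quadratic approximation for sparse inverse covariance estimation," *Journal of Machine Learning Research*, vol. 15, pp. 2911–2947, 2014.

[4] G. Lauga, "A block-coordinate descent framework for non-convex composite optimization. Application to sparse precision matrix estimation," arXiv:2601.21467, 2026.

[5] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, "A proximal Newton framework for composite minimization: Graph learning without Cholesky decompositions and matrix inversions," in *International Conference on Machine Learning*, 2013.

[6] V. Klee and G. J. Minty, "How good is the simplex algorithm?," in *Inequalities III*, pp. 159–175, Academic Press, 1972.

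[7] J. Mairal and B. Yu, "Complexity analysis of the lasso regularization path," in *International Conference on Machine Learning*, 2012.

[8] J. A. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential," arXiv:1710.02608, 2017.

[9] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680, 2026.

[10] O. Friedmann, "An exponential lower bound for the latest deterministic strategy iteration algorithms," *Logical Methods in Computer Science*, vol. 7, no. 3, 2011.

[11] J. Fearnley, "Exponential lower bounds for policy iteration," in *International Colloquium on Automata, Languages and Programming*, 2010.

[12] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Mathematical Programming*, vol. 185, pp. 487–520, 2021.
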